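# Sharp Bounds on the Acceleration of Viscosity Gradient-Projection Algorithms by Regularization

Claude

*Autonomous unpublished manuscript*

The algorithms of Tian and Gong for constrained convex minimization combine a viscosity term of size $t$ with a Tikhonov term of size $o(t)$. The second term does not affect the limit. We determine how much it can improve the rate. If the unregularized implicit scheme has error $E>0$, then for small $t$ the regularized one has error at least $c(t+\Gamma(cE))$, where $\Gamma$ is an explicit convex function determined by the solution set and the viscosity operator. A corresponding bound holds for the explicit scheme. In the unconstrained case we characterize the solution sets for which some objective can be accelerated, and show that the bound is attained, up to constants, for each of them. Depending on the set, the gain ranges up to turning an arbitrarily slow error into $O(t)$. For linear equations we find a sharp integral test, which allows a gain of $\log(1/t)$ but of no higher power of the logarithm.

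## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $\operatorname{Proj}_C$. An operator $A$ is $\nu$-inverse strongly monotone ($\nu$-ism) if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y$. We consider the problem
$$\min_{x\in C}f(x),\tag{1}$$
where $f:H\to\mathbb R$ is convex and differentiable, $\nabla f$ is $(1/L)$-ism, and the solution set $S$ is nonempty.

The gradient-projection algorithm for (1) converges in general only weakly [2]. Norm convergence is restored by the viscosity method of Moudafi [3] and its extension by Tian [4]. Tian and Gong [1] combined the latter with Tikhonov regularization; see also [5, 6]. Let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, and let $h:C\to H$ be a $\rho$-contraction. Fix
$$0<\mu<2\eta/k^2,\qquad \tau=\mu(\eta-\mu k^2/2),\qquad 0<\lambda<\tau/\rho,\qquad 0<\gamma<2/L,$$
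and put
$$T_\alpha=\operatorname{Proj}_C(I-\gamma\nabla f-\gamma\alpha I),\qquad X_{t,\alpha}=\operatorname{Proj}_C\big[t\lambda h+(I-t\mu F)T_\alpha\big].$$
Their implicit and explicit schemes are
$$x_{t,\alpha}=X_{t,\alpha}x_{t,\alpha},\qquad\qquad x_{n+1}=X_{s_n,\alpha_n}x_n.\tag{2}$$
They proved that if $\alpha_t=o(t)$, then $x_{t,\alpha_t}$ converges in norm, as $t\to0$, to the unique $x^*\in S$ satisfying
$$\langle(\mu F-\lambda h)x^*,p-x^*\rangle\ge0,\qquad p\in S.\tag{3}$$
The explicit scheme has the same limit if $s_n\to0$, $\sum s_n=\infty$, $\alpha_n=o(s_n)$, and both sequences have bounded variation.

The limit is thus the same as for $\alpha=0$, and one may ask what the regularization contributes. *Can a term of lower order improve the order of convergence, and by how much?* To state the answer, write
$$w=(\lambda h-\mu F)x^*,\qquad w_\varepsilon=w-\varepsilon x^*,\qquad E(t,\alpha)=\|x_{t,\alpha}-x^*\|,$$
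$$\Gamma(\varepsilon)=\sup\{\langle w_\varepsilon,p-x^*\rangle:\ p\in S,\ \|p-x^*\|\le1\},\qquad\varepsilon\ge0.\tag{4}$$
The function $\Gamma$ depends on $f$ only through $S$. We call the problem *nontrivial* if (3) fails for some $p\in C$. Otherwise $E(t,0)=0$ and there is nothing to improve.

We show that, for every nontrivial problem and every $\alpha_t=o(t)$,
$$E(t,\alpha_t)\ge c\,\big[t+\Gamma(cE(t,0))\big]\qquad\text{for small }t\tag{5}$$
(Theorem 7; Theorem 8 treats the explicit scheme). For $C=H$, some objective with solution set $S$ can be accelerated if and only if $w$ and $x^*$ are linearly independent and $x^*$ has minimum norm in the face
$$S_w=\{p\in S:\langle w,p-x^*\rangle=0\}.$$
In that case (5) is attained up to constants, for any prescribed concave rate of $E(t,0)$ slower than $t$ (Theorem 10 and Corollary 11). Linear equations obey a much stronger restriction (Theorem 13). Section 5 gives a planar split feasibility problem whose error improves from $t^{1/4}$ to $t^b$, for any $b\in(1/4,1)$.

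Lower-order terms have been used to select among solutions left undetermined by the leading terms [7, 8]. Here nothing is left to select. Quantitative results for viscosity and hierarchical methods, such as [9, 10], give upper bounds and do not compare the two schemes. The term $t$ in (5) is an instance of the classical saturation of Tikhonov regularization [11]. The mechanism of acceleration is related to the role of Lagrange multipliers in exact regularization [12]: $w_\varepsilon$ may admit a multiplier when $w$ does not. Convex functions with prescribed Tikhonov paths were constructed, by a different method and for another purpose, in [13]. We know of no earlier result on the question above. Our accelerating parameters depend on the problem, and we do not give an a posteriori rule for finding them.

## 2. Preliminaries

Put $\beta=\tau-\lambda\rho\in(0,1/2]$. A pair $(t,\alpha)$ is *admissible* if
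$$0<t\le1,\qquad 0\le\alpha\le\min\{t/\gamma,\ 1/\gamma-L/2\}.$$
If $\alpha_t=o(t)$, then $(t,\alpha_t)$ is admissible for small $t$. For an admissible pair we write $\varepsilon=\gamma\alpha/t\in[0,1]$. The letters $c,K$ denote positive constants, independent of $t$ and $n$, which may change from line to line. The relation $a\asymp b$ means $cb\le a\le Kb$.

**Lemma 1.** *For admissible pairs, $X_{t,\alpha}$ is a $(1-\beta t)$-contraction of $C$. The points $x_{t,\alpha}$ form a bounded set, and each explicit sequence is bounded. For $x\in C$,*
$$\|T_\alpha x-x^*\|\le\|x-x^*\|+t\|x^*\|,\qquad \|X_{t,\alpha}x-X_{t,0}x\|\le t\varepsilon\|x\|,\tag{6}$$
$$\|x-x_{t,\alpha}\|\le\frac{\|x-X_{t,\alpha}x\|}{\beta t}.\tag{7}$$
*Moreover,*
$$\|x_{t,\alpha}-x_{t,0}\|\le K\varepsilon,\qquad \|x_{t,\alpha}-x_{t',\alpha'}\|\le K\frac{|t-t'|+|\alpha-\alpha'|}{t}.\tag{8}$$

*Proof.* We have $I-\gamma\nabla f-\gamma\alpha I=(1-\gamma\alpha)(I-\gamma'\nabla f)$, where $\gamma'=\gamma/(1-\gamma\alpha)\le2/L$. Hence $T_\alpha$ is nonexpansive. The squared Lipschitz constant of $I-t\mu F$ is at most $1-2t\mu\eta+t^2\mu^2k^2\le(1-t\tau)^2$. This gives the contraction property and (7).

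The estimates (6) follow from $T_0x^*=x^*$ and $\|T_\alpha x-T_0x\|\le\gamma\alpha\|x\|$. Since $X_{t,0}x^*=\operatorname{Proj}_C(x^*+tw)$,
$$\|X_{t,\alpha}x-x^*\|\le(1-\beta t)\|x-x^*\|+t(\|w\|+\|x^*\|),$$
which gives boundedness. Finally, $X_{t,\alpha}x$ is Lipschitzian in $(t,\alpha)$, uniformly for bounded $x$. So (8) follows from (6) and (7). $\square$

**Lemma 2.** *If the problem is nontrivial, there is $\delta>0$ such that, for admissible pairs with $t$ small and all $x\in C$,*
$$\|x-x^*\|+\|X_{t,\alpha}x-x^*\|\ge t(\delta-\varepsilon\|x^*\|).$$
*If $C=H$, this holds for all admissible pairs with $\delta=\|w\|$.*

*Proof.* The left side is at least $\|X_{t,\alpha}x^*-x^*\|$. By (6), it suffices to show that $p_t=\operatorname{Proj}_C(x^*+tw)$ satisfies $\|p_t-x^*\|\ge\delta t$. This is clear for $C=H$. In general, choose $y\in C$ with $\langle w,y-x^*\rangle>0$. The projection inequality gives
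$$t\langle w,y-p_t\rangle\le\|p_t-x^*\|\,\|y-p_t\|,$$
and $p_t\to x^*$. $\square$

**Lemma 3.** *The function $\Gamma$ is convex and nondecreasing, and $0\le\Gamma(\varepsilon)\le\varepsilon\|x^*\|$. If $x^*$ has minimum norm in $S_w$, then $\Gamma(\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$. Otherwise $\Gamma(\varepsilon)\ge c\varepsilon$.*

*Proof.* The first assertions follow from (3) and (4). If $x^*$ does not have minimum norm in $S_w$, then some $p\in S_w$ with $\|p-x^*\|\le1$ satisfies $\langle x^*,p-x^*\rangle<0$. This gives $\Gamma(\varepsilon)\ge c\varepsilon$.

Conversely, suppose that $\Gamma(\varepsilon)$ is not $o(\varepsilon)$. By convexity there are $c>0$ and points $p_\varepsilon\in S$ with $\|p_\varepsilon-x^*\|\le1$ and $\langle w_\varepsilon,p_\varepsilon-x^*\rangle\ge c\varepsilon$. Then
$$\langle x^*,p_\varepsilon-x^*\rangle\le-c,\qquad -\varepsilon\|x^*\|\le\langle w,p_\varepsilon-x^*\rangle\le0.$$
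A weak cluster point $p$ as $\varepsilon\to0$ lies in $S_w$ and satisfies $\langle x^*,p-x^*\rangle<0$. So $x^*$ does not have minimum norm in $S_w$. $\square$

The next lemma follows at once by induction.

**Lemma 4.** *Let $s_n\in(0,1]$, $\phi_n>0$, $M>0$ and $a_n\in\mathbb R$. Suppose that for $n\ge n_0$,*
$$\phi_{n+1}\ge(1-\beta s_n/2)\phi_n,\qquad a_{n+1}\le(1-\beta s_n)a_n+Ms_n\phi_n.$$
*Then $a_n\le\max\{a_{n_0}/\phi_{n_0},\,2M/\beta\}\,\phi_n$ for $n\ge n_0$.*

**Lemma 5.** *Suppose that $(s_n,\alpha_n)$ is admissible for large $n$ and that*
$$s_n\to0,\qquad |s_{n+1}-s_n|+|\alpha_{n+1}-\alpha_n|=O(s_n^3).\tag{9}$$
*Then $\|x_n-x_{s_n,\alpha_n}\|=O(s_n)$.*

*Proof.* By (8), $a_n=\|x_n-x_{s_n,\alpha_n}\|$ satisfies $a_{n+1}\le(1-\beta s_n)a_n+Ks_n^2$ for large $n$. Apply Lemma 4 with $\phi_n=s_n$. $\square$

Condition (9) holds if $s_n=(n+2)^{-a}$ with $0<a\le1/2$ and $\alpha_n$ is a Lipschitzian function of $s_n$.

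## 3. Main Results

We begin with the limits on acceleration. They rest on a one-step estimate against the other solutions of (1).

**Proposition 6.** *Let $x$ range over a bounded subset of $C$. For admissible $(t,\alpha)$ and $p\in S$ with $\|p-x^*\|\le1$,*
$$\tfrac12\|X_{t,\alpha}x-p\|^2\le\tfrac12\|x-p\|^2-t\langle w_\varepsilon,p-x^*\rangle+Kt(\|x-x^*\|+t),\tag{10}$$
*where $K$ does not depend on $x$, $p$ or $\alpha$.*

*Proof.* Put $z=T_\alpha x$ and $d=\nabla f(x)-\nabla f(p)$. Since $T_0p=p$,
$$\begin{aligned}\|z-p\|^2&\le\|x-p-\gamma d-\gamma\alpha x\|^2\\
&\le\|x-p\|^2-\gamma(2/L-\gamma)\|d\|^2-2\gamma\alpha\langle x,x-p\rangle+2\gamma^2\alpha\langle x,d\rangle+\gamma^2\alpha^2\|x\|^2\\
&\le\|x-p\|^2-2t\varepsilon\langle x,x-p\rangle+Kt^2.\end{aligned}$$
The last step uses Young's inequality. With $g=\mu Fz-\lambda h(x)$ we also have
$$\|X_{t,\alpha}x-p\|^2\le\|z-p-tg\|^2\le\|z-p\|^2-2t\langle g,z-p\rangle+Kt^2.$$
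By (6), each of $x-x^*$, $z-x^*$ and $g+w$ has norm at most $K(\|x-x^*\|+t)$. Replacing $x$ and $z$ by $x^*$, and $g$ by $-w$, in the two inner products gives (10). $\square$

**Theorem 7.** *For all admissible pairs,*
$$\Gamma(cE(t,0))\le K\big(E(t,\alpha)+t\big).\tag{11}$$
*If the problem is nontrivial and $\alpha_t=o(t)$, then (5) holds.*

*Proof.* Take $x=x_{t,\alpha}$ in (10), and then the supremum over $p$. This gives $\Gamma(\varepsilon)\le K(E(t,\alpha)+t)$. By (8), $cE(t,0)\le\max\{E(t,\alpha),\varepsilon\}$. Hence Lemma 3 yields
$$\Gamma(cE(t,0))\le\max\{\|x^*\|E(t,\alpha),\ \Gamma(\varepsilon)\},$$
which proves (11). In the nontrivial case, Lemma 2 gives $E(t,\alpha_t)\ge ct$ for small $t$, and (5) follows. $\square$

The explicit scheme obeys the same restriction, however irregular the sequence $\{\alpha_n\}$ may be.

**Theorem 8.** *Let all pairs $(s_n,\alpha_n)$ be admissible. Let $\{x_n\}$ be generated by (2), and let $\{x_n^0\}$ be generated from the same initial point with $\alpha_n\equiv0$.*

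*(i) Let $\phi_n\ge s_n$, and let $\phi_{n+1}\ge(1-\beta s_n/2)\phi_n$ for large $n$. If $\|x_n-x^*\|=O(\phi_n)$, then $\Gamma(c\|x_n^0-x^*\|)=O(\phi_n)$ for some $c>0$.*

*(ii) If the problem is nontrivial, $s_n\to0$ and $\alpha_n=o(s_n)$, then $\|x_n-x^*\|+\|x_{n+1}-x^*\|\ge cs_n$ for large $n$.*

*Proof.* Part (ii) is Lemma 2. For (i), put $\varepsilon_n=\gamma\alpha_n/s_n$ and define the averages
$$A_0=0,\qquad A_{n+1}=(1-\beta s_n)A_n+\beta s_n\varepsilon_n.$$
By (6) and induction, $\|x_n-x_n^0\|\le KA_n$. For $p\in S$ with $\|p-x^*\|\le1$, set
$$D_n=\tfrac12\|x_n-p\|^2-\tfrac12\|x^*-p\|^2,\qquad U_n=\langle w_{A_n},p-x^*\rangle+\beta D_n.$$
Then $|D_n|\le K\phi_n$, and $w_{A_{n+1}}=(1-\beta s_n)w_{A_n}+\beta s_nw_{\varepsilon_n}$. So (10) gives
$$U_{n+1}\le(1-\beta s_n)U_n+\beta^2s_nD_n+Ks_n\phi_n\le(1-\beta s_n)U_n+Ks_n\phi_n.$$
By Lemma 4, $U_n\le K\phi_n$ uniformly in $p$. Therefore $\Gamma(A_n)\le K\phi_n$. Since $c\|x_n^0-x^*\|\le\max\{\|x_n-x^*\|,A_n\}$, Lemma 3 completes the proof. $\square$

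For $s_n=(n+2)^{-a}$ with $0<a<1$, part (i) applies to $\phi_n=s_n^b$ for every $b\in(0,1]$.

We turn to attainment. For the rest of this section, $C=H$.

**Lemma 9.** *For admissible pairs and every $y\in H$,*
$$\|\gamma\nabla f(x_{t,\alpha})-tw_\varepsilon\|\le Kt\big(E(t,\alpha)+t\big),\tag{12}$$
$$E(t,\alpha)\le K\Big(\|y-x^*\|+t+\frac{\|\gamma\nabla f(y)-tw_\varepsilon\|}{t}\Big).\tag{13}$$

*Proof.* We have $y-X_{t,\alpha}y=\gamma\nabla f(y)+t\varepsilon y+t(\mu FT_\alpha y-\lambda h(y))$. By (6), this differs from $\gamma\nabla f(y)-tw_\varepsilon$ by at most $Kt(\|y-x^*\|+t)$ in norm. Taking $y=x_{t,\alpha}$ gives (12), and (7) gives (13). $\square$

Call $\omega:[0,\infty)\to[0,\infty)$ a *profile* if it is continuous, concave and nondecreasing, $\omega(0)=0$, and $\omega(t)/t\to\infty$ as $t\to0$. Profiles can tend to zero arbitrarily slowly.

**Theorem 10.** *Let $C=H$, and fix $F,h,\mu,\lambda,\gamma,L$ as in Section 1. Let $S$ be any nonempty closed convex set, and define $x^*$ by (3). Suppose that $w$ and $x^*$ are linearly independent and that $x^*$ has minimum norm in $S_w$.*

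*For every profile $\omega$ there is a convex function $f$, with $(1/L)$-ism gradient and solution set $S$, such that for $\alpha_t=2t\omega(t)/\gamma$ and small $t$,*
$$E(t,0)\asymp\omega(t),\qquad E(t,\alpha_t)\le K\big[t+\Gamma(8\omega(t))\big]=o(\omega(t)).\tag{14}$$
*If $s_n=(n+2)^{-a}$ with $0<a\le1/2$ and $\alpha_n=\alpha_{s_n}$, then (14) also holds for $\|x_n^0-x^*\|$ and $\|x_n-x^*\|$, with $t=s_n$.*

*Proof.* We construct the conjugate of $f$. Choose $a_1,a_2\in H$ with
$$\langle a_1,w\rangle=\langle a_2,x^*\rangle=1,\qquad\langle a_1,x^*\rangle=\langle a_2,w\rangle=0,$$
and write $\xi_i=\langle a_i,\xi\rangle$. Define three functions on $\mathbb R$, all zero on $(-\infty,0]$, by
$$\psi(r)=\int_0^r\omega(s)\,ds,\qquad \psi_0(r)=\int_0^{3r}\Gamma(2\omega(s))\,ds,\qquad \chi'\Big(\frac{r\omega(r)}4\Big)=\omega(r)\qquad(r\ge0).$$
They are convex, nondecreasing and continuously differentiable. Therefore
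$$\Psi(\xi)=\psi_0(\xi_1)+\chi\big(\xi_2+\psi(\xi_1)\big)$$
is convex and continuously differentiable, with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. Let $\sigma(\xi)=\sup_{p\in S}\langle\xi,p-x^*\rangle\in[0,\infty]$, and put
$$\Theta(\xi)=\max\{\sigma(\xi),\Psi(\xi)\}+\frac{\|\xi\|^2}{2\gamma L},\qquad f(x)=\frac1\gamma\Theta^*(x-x^*),$$
where $\Theta^*$ is the Fenchel conjugate.

The function $\Theta$ is proper, lower semicontinuous and $1/(\gamma L)$-strongly convex. By standard duality [14], $f$ is convex and differentiable, $\nabla f$ is $(1/L)$-ism, and
$$\gamma\nabla f(x)=\xi\iff x-x^*\in\partial\Theta(\xi).$$
Since $\Theta(s\xi)/s\to\sigma(\xi)$ as $s\downarrow0$, we have $\partial\Theta(0)=S-x^*$. Hence the solution set is $S$. We also obtain
$$\sigma(\xi)\le\Psi(\xi)\quad\Longrightarrow\quad\gamma\nabla f\Big(x^*+\nabla\Psi(\xi)+\frac{\xi}{\gamma L}\Big)=\xi.\tag{15}$$

Next we choose two points at which to apply (15). The set $S-x^*$ meets the interior of the unit ball, so Fenchel duality [14] gives
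$$\Gamma(\varepsilon)=\min_{\zeta\in H}\{\sigma(w_\varepsilon+\zeta)+\|\zeta\|\}.$$
Let $t$ be small, and abbreviate $\omega=\omega(t)$. Take minimizers $\zeta$ and $\zeta'$ for $\varepsilon=2\omega$ and $\varepsilon=\omega/8$, respectively, and set
$$\xi=t(w_{2\omega}+\zeta),\qquad \xi'=t(w_{\omega/8}+\zeta').$$
By Lemma 3, $\|\zeta\|,\|\zeta'\|\le\Gamma(2\omega)=o(\omega)$. Consequently, as $t\to0$,
$$\xi_1\sim\xi_1'\sim t,\qquad \xi_2\sim-2t\omega,\qquad\xi_2'\sim-t\omega/8.$$
For $2t/3\le r\le4t/3$ we have
$$\psi_0(r)\ge t\,\Gamma(2\omega)\ge\max\{\sigma(\xi),\sigma(\xi')\},\qquad \psi_0'(r)\le3\Gamma(8\omega).$$
Thus (15) applies to $\xi$ and $\xi'$. Denote the resulting points by $y$ and $y'$, so that $\gamma\nabla f(y)=\xi$ and $\gamma\nabla f(y')=\xi'$. Concavity gives $r\omega(r)/2\le\psi(r)\le r\omega(r)$, and $\omega(r)\sim\omega(t)$ when $r\sim t$. Hence, for small $t$,
$$\xi_2+\psi(\xi_1)<0,\qquad t\omega/4\le\xi_2'+\psi(\xi_1')\le t\omega.\tag{16}$$

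We now prove the upper bounds. By (16), $\nabla\Psi(\xi)=\psi_0'(\xi_1)a_1$, so $\|y-x^*\|\le K[t+\Gamma(8\omega)]$. The pair $(t,\alpha_t)$ has $\varepsilon=2\omega$, and $\|\gamma\nabla f(y)-tw_{2\omega}\|=t\|\zeta\|$. So (13) gives the second assertion in (14). By (8), it follows that $E(t,0)\le K\omega$.

It remains to bound $E(t,0)$ from below. By (16), the number $\kappa=\chi'(\xi_2'+\psi(\xi_1'))$ lies between $\omega(t)$ and $\omega(4t)\le4\omega(t)$. Moreover,
$$\nabla\Psi(\xi')=\big[\psi_0'(\xi_1')+\kappa\,\omega(\xi_1')\big]a_1+\kappa a_2.$$
It follows that
$$\|y'-x^*\|\le K\omega,\qquad\langle x^*,y'-x^*\rangle\ge\omega-Kt.$$
Put $x=x_{t,0}$ and $E=E(t,0)$. By (12), $\gamma\nabla f(x)=t(w+v)$ with $\|v\|\le K(E+t)$. Monotonicity of $\nabla f$ gives
$$\Big\langle v+\frac\omega8x^*-\zeta',\ x-y'\Big\rangle\ge0.$$
Since $\|x-y'\|\le K\omega$, we conclude that
$$\frac\omega8(\omega-Kt)\le K\omega\,(E+t+\|\zeta'\|).$$
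Both $t$ and $\|\zeta'\|$ are $o(\omega)$, so $E\ge c\omega$.

Finally, $t\omega(t)$ is Lipschitzian on $[0,1]$ by concavity. Lemma 5 therefore transfers (14) to the explicit scheme. $\square$

We say that $\alpha_t=o(t)$ *accelerates* a nontrivial problem if $E(t,\alpha_t)/E(t,0)\to0$ as $t\to0$.

**Corollary 11.** *Let $C=H$ and let $F,h,\mu,\lambda,\gamma,L$ and $S$ be given, with $w\ne0$. Some problem with solution set $S$ can be accelerated if and only if $w$ and $x^*$ are linearly independent and $x^*$ has minimum norm in $S_w$.*

*Proof.* Sufficiency is Theorem 10. If $x^*$ does not have minimum norm in $S_w$, then Lemma 3 and (5) give $E(t,\alpha_t)\ge cE(t,0)$.

Suppose now that $x^*=\kappa w$ and that $\alpha_t$ accelerates the problem. Put $t'=t-\kappa\gamma\alpha_t$, so that $tw_\varepsilon=t'w$. Apply (13) at $(t',0)$ with $y=x_{t,\alpha_t}$. By (12) and Lemma 2, we get $E(t',0)\le KE(t,\alpha_t)$. Hence there is $t_0\le1/2$ such that
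$$t/2\le t'\le2t,\qquad E(t',0)\le E(t,0)/4\qquad(t\le t_0).$$
Lemma 2 also gives $E(t,0)\ge t\|w\|/2$ on $(0,1]$. Since $E(t,0)\to0$, we can choose $t_1$ with $E(t_1,0)<t_0\|w\|/2$. Define $t_{j+1}=t_j'$. By induction $E(t_j,0)$ decreases and $t_j<t_0$ for all $j$. The ratio $E(t_j,0)/t_j$ is at least halved at each step, which contradicts the lower bound $\|w\|/2$. $\square$

Theorems 7 and 10 also determine the best possible exponent.

**Corollary 12.** *Suppose that $\Gamma(\varepsilon)\asymp\varepsilon^m$ near zero for some $m\ge1$, or that $\Gamma$ vanishes near zero, in which case put $m=\infty$. Let $0<a<1$. If $E(t,0)\asymp t^a$, then every $\alpha_t=o(t)$ satisfies*
$$E(t,\alpha_t)\ge c\,t^{\min\{1,\,ma\}}\qquad\text{for small }t.$$
*If $C=H$, $m>1$, and $w,x^*$ are linearly independent, this order is attained by some $f$ with solution set $S$ and $E(t,0)\asymp t^a$.*

Three cases illustrate the result; in each we assume that $C=H$ and that $w,x^*$ are independent.

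(i) If $S$ is a polytope, then $m=1$ or $m=\infty$, according as $x^*$ fails to have, or has, minimum norm in $S_w$.

(ii) If $S$ is a ball of radius $R>0$, then $\sigma(w_\varepsilon)=R(\|w_\varepsilon\|-\langle w_\varepsilon,w\rangle/\|w\|)\asymp\varepsilon^2$. Thus $m=2$: the regularization can square the error, down to the level $t$, and can do no more.

(iii) If $S$ is a single point, then $\Gamma=0$. An arbitrarily slow error can be reduced to $O(t)$, already in the plane.

## 4. An Application

The split feasibility problem asks for $x\in C$ with $Bx\in Q$, where $B$ is a bounded linear operator and $Q$ is a closed convex set. When consistent, it is problem (1) with
$$f(x)=\tfrac12\|Bx-\operatorname{Proj}_QBx\|^2,\qquad L=\|B\|^2.$$
So Theorems 7 and 8 apply to it. The numerical test in [1] is a linear system, for which $C=H$ and $Q=\{b\}$. For such systems the possible gain is far smaller than (5) allows, even when the solution is unique.

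**Theorem 13.** *(i) Let $C=H$, $Q=\{b\}$ and $w\neq0$. For every continuous $\alpha_t=o(t)$ and every small $t_0>0$,*
$$\int_0^{t_0}\frac{E(t,\alpha_t)}{E(t,0)}\,\frac{dt}t=\infty.\tag{17}$$

*(ii) Conversely, let $r:(0,1]\to(0,1]$ be nondecreasing, with $r(4t)\le\frac54r(t)$ for $t\le1/4$ and $\int_0^1r(t)\,dt/t=\infty$. There are a uniquely solvable linear system in $\ell^2$, mappings $F,h$, and a continuous $\alpha_t=o(t)$ such that $0<E(t,\alpha_t)\le Kr(t)E(t,0)$ for small $t$.*

*Proof.* Put $M=\gamma B^*B$, $R_t=t(M+tI)^{-1}$ and $N_t(v)=\|R_tv\|$. Then $\gamma\nabla f(x)=M(x-x^*)$. Applying $(M+tI)^{-1}$ in (12) gives $N_t(w_\varepsilon)\le K(E(t,\alpha)+t)$. Taking $y=x^*+R_tw_\varepsilon$ in (13) gives $E(t,\alpha)\le K(N_t(w_\varepsilon)+t)$. For small $t$ and $\varepsilon$, both $E(t,\alpha)$ and $N_t(w_\varepsilon)$ are at least $ct$. Therefore
$$E(t,\alpha)\asymp N_t(w_\varepsilon).\tag{18}$$
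By the spectral theorem, $N_s\le N_t\le(t/s)N_s$ for $s\le t$.

(i) Suppose that the integral is finite. For large $j$, choose $t_j\in[2^{-j-1},2^{-j}]$ by the mean value theorem. Writing $\varepsilon_j=\gamma\alpha_{t_j}/t_j$, we obtain from (18) that
$$q_j=N_{t_j}(w_{\varepsilon_j})/N_{t_j}(w)\quad\text{satisfies}\quad\sum_j q_j<\infty.$$
For large $j$, the triangle inequality gives $\varepsilon_jN_{t_j}(x^*)\ge N_{t_j}(w)/2>0$. Also,
$$|\varepsilon_{j+1}-\varepsilon_j|\,N_{t_j}(x^*)\le N_{t_j}(w_{\varepsilon_j})+4N_{t_{j+1}}(w_{\varepsilon_{j+1}})\le(q_j+4q_{j+1})N_{t_j}(w).$$
Thus $|\varepsilon_{j+1}/\varepsilon_j-1|\le2(q_j+4q_{j+1})$, which is summable. It follows that $\varepsilon_j$ has a positive limit, contrary to $\alpha_t=o(t)$.

(ii) For $j\ge0$, put
$$r_j=r(4^{-j}),\qquad\varepsilon_j=\exp\Big(-\frac14\sum_{i\le j}r_i\Big).$$
Then $\varepsilon_j\to0$. Take
$$B=\operatorname{diag}(2^{-j}),\qquad x^*=(2^{-j})_j,\qquad b=Bx^*,\qquad w=(\varepsilon_j2^{-j})_j,$$
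with $F=I$, $h\equiv x^*+w$ and $\gamma=\mu=\lambda=1$. Let $\varepsilon(t)$ be the piecewise linear function with $\varepsilon(4^{-n})=\varepsilon_n$, and let $\alpha_t=t\varepsilon(t)$.

Fix $t\in[4^{-n-1},4^{-n}]$, and write $m=|j-n|$. The $j$th coordinate of $R_tx^*$ is at most $2^{-n-m}$. The hypotheses on $r$ and the inequality $e^s-1\le se^s$ give
$$|\varepsilon_j-\varepsilon(t)|\le(m+1)\big(\tfrac54e^{1/4}\big)^m r_n\varepsilon_n.$$
Since $\frac54e^{1/4}<2$, summing the squares gives $N_t(w_{\varepsilon(t)})\le K2^{-n}r_n\varepsilon_n$. The $n$th coordinate alone gives $N_t(w)\ge2^{-n}\varepsilon_n/5$. As $r_n\le\frac54r(t)$, the assertion follows from (18). $\square$

The choice $r(t)=1/(6+\log(1/t))$ shows that a gain of $\log(1/t)$ is possible for linear systems. By (17), a gain of $\log^{1+\nu}(1/t)$ with $\nu>0$ is not. If $B$ is invertible, as in the test in [1], then (18) gives $E(t,\alpha_t)\asymp t$ for every $\alpha_t=o(t)$.

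## 5. Numerical Result

A power gain occurs as soon as $Q$ is allowed to be a semidefinite cone. The example uses the familiar fact that a linear image of this cone need not be closed [15].

*Example 14.* Let $C=H=\mathbb R^2$. In the symmetric $2\times2$ matrices with the Frobenius norm, take
$$Bx=\begin{pmatrix}x_1&x_2\\x_2&0\end{pmatrix},\qquad Q=\Big\{Y:\ Y\succeq\begin{pmatrix}1&0\\0&0\end{pmatrix}\Big\}.$$
Let $F=I$, $h\equiv(1,1)$, $\mu=\lambda=1$ and $\gamma=1/2$. Then
$$S=[1,\infty)\times\{0\},\qquad x^*=(1,0),\qquad w=(0,1),\qquad\Gamma=0.$$
With $u=x-x^*$, we have $f=d^2/2$, where $d=\sqrt{u_1^2/4+u_2^2}-u_1/2$.

Let $\alpha=\alpha_t=o(t)$, and put $\theta=2t/(1-t)$ and $\hat\varepsilon=\alpha/\theta=(1-t)\varepsilon$. The implicit scheme reads
$$\nabla f(x)=\theta\big(-\hat\varepsilon-(1+\hat\varepsilon)u_1,\ 1-(1+\hat\varepsilon)u_2\big).$$
Since $u\to0$, the second component is positive for small $t$, which forces $u_2>0$. In terms of $q=d/u_2$, direct calculation gives
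$$u_1=\frac{(1-q^2)u_2}q,\qquad\nabla f(x)=\frac{q^2u_2}{1+q^2}(-q,2).$$
The scheme is therefore equivalent to
$$\frac{2q^2u_2}{1+q^2}=\theta\big(1-(1+\hat\varepsilon)u_2\big),\qquad\frac q2=\frac{\hat\varepsilon+(1+\hat\varepsilon)u_1}{1-(1+\hat\varepsilon)u_2}.\tag{19}$$
It follows that $q\to0$, $u_2\sim qu_1$ and $E=E(t,\alpha)\sim u_1$. Hence $q\sim2(E+\varepsilon)$ and $8E(E+\varepsilon)^3\sim t$. In particular,
$$E(t,0)\sim(t/8)^{1/4},\qquad E(t,t^{1+\nu})\sim t^{1-3\nu}\quad(0<\nu<1/4).$$
By Lemma 5, the same asymptotics hold for the explicit scheme with $t=s_n=(n+2)^{-1/2}$. Table 1 lists values obtained from (19).

Table 1: Errors of the implicit scheme in Example 14.

| $t$ | $E(t,0)$ | $E(t,t^{9/8})$ |
|---|---|---|
| $10^{-4}$ | $5.95\times10^{-2}$ | $3.11\times10^{-3}$ |
| $10^{-8}$ | $5.95\times10^{-3}$ | $1.00\times10^{-5}$ |
| $10^{-12}$ | $5.95\times10^{-4}$ | $3.16\times10^{-8}$ |

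## References

[1] M. Tian and J.-Y. Gong, "Strong convergence of modified algorithms based on the regularization for the constrained convex minimization problem," *Abstract and Applied Analysis*, vol. 2014, 2014.

[2] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[4] M. Tian, "A general iterative algorithm for nonexpansive mappings in Hilbert spaces," *Nonlinear Analysis*, vol. 73, pp. 689–694, 2010.

[5] M. Tian, "General iterative scheme based on the regularization for solving a constrained convex minimization problem," *Journal of Inequalities and Applications*, vol. 2013, article 550, 2013.

[6] M. Tian and L.-H. Huang, "Regularized gradient-projection methods for equilibrium and constrained convex minimization problems," *Journal of Inequalities and Applications*, vol. 2013, article 243, 2013.

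[7] H. Attouch, "Viscosity solutions of minimization problems," *SIAM Journal on Optimization*, vol. 6, pp. 769–806, 1996.

[8] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[9] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

[10] D. Cortild, M. Marschner, and M. Staudigl, "Regularization methods for solving hierarchical variational inequalities with complexity guarantees," arXiv:2512.20772, 2025.

[11] A. Neubauer, "On converse and saturation results for Tikhonov regularization of linear ill-posed problems," *SIAM Journal on Numerical Analysis*, vol. 34, pp. 517–527, 1997.

[12] M. P. Friedlander and P. Tseng, "Exact regularization of convex programs," *SIAM Journal on Optimization*, vol. 18, pp. 1326–1350, 2007.

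[13] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999, 2020.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[15] G. Pataki, "On the closedness of the linear image of a closed convex cone," *Mathematics of Operations Research*, vol. 32, pp. 395–412, 2007.
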